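# Two-Sample Tests That Attain the Gaussian Minimax $L^2$-Separation for Every Unknown Covariance Under Bounded Kurtosis

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how much power is lost in the high-dimensional two-sample problem because the covariance matrices are unknown and the data are not normal. The benchmark is the smallest Euclidean distance between the means that can be detected, at level $\alpha$ and a fixed power, from normal data with known covariances. We assume only a known bound on the kurtosis of linear combinations of the variables. We show that a possibly randomized test attains the benchmark, up to arbitrarily small losses in distance and power, once both sample sizes exceed $C\log(1/\alpha)$. The constant $C$ is not explicit, but it depends on neither the dimension nor the covariances. As $\alpha\to0$, the squared benchmark is asymptotic to the upper $\alpha$-quantile of a centered $\chi^2$-type mixture, uniformly in the covariances. For normal data, a fixed level $\alpha\le0.3$ and growing dimension, the exactly calibrated $L^2$-norm based test is asymptotically maximin at all distances if and only if its null distribution is asymptotically normal. Finally, the range of levels in the main result cannot be enlarged, and the Euclidean distance cannot be replaced by any distance weighted by a nonconstant function of the covariance matrix.

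**KEYWORDS** Adaptive testing; Behrens–Fisher problem; $\chi^2$-type mixtures; High-dimensional data; Maximin power.

## 1. Introduction

Comparing two mean vectors is often the first step in the analysis of genomic or imaging data. In such data the variables usually outnumber the subjects, are strongly correlated in an unknown way, and are not normal. When many sets of variables are screened, each test must also be run at a very small level. Formally, we observe two independent samples in $\mathbb R^p$,

$$y_{i1},\dots,y_{in_i}\ \text{iid with mean }\mu_i\text{ and covariance }\Sigma_i,\qquad i=1,2,\tag{1}$$

and we test $H_0:\mu=0$, where $\mu=\mu_1-\mu_2$. The difference $Y=\bar y_1-\bar y_2$ has mean $\mu$ and covariance

$$\Omega=\Sigma_1/n_1+\Sigma_2/n_2.$$

Since Hotelling's test breaks down for large $p$, Bai and Saranadasa (1996) and Chen and Qin (2010) used versions of $\|Y\|^2$ with normal critical values. Zhang, Guo, Zhou, and Cheng (2020), henceforth ZGZC, showed that under strong correlation the null distribution is close instead to the $\chi^2$-type mixture that it would be for normal data. They approximated this mixture by a scaled $\chi^2$-distribution, and proved that the two parameters can be estimated consistently uniformly in $p$. Their power theorem, however, covers only covariances for which the null distribution is asymptotically normal. It thus excludes the case that motivated their method, and it makes no comparison with the best possible test.

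Their uniformity in $p$ suggests a stronger question. Consider an oracle who has normal data, knows $\Sigma_1$ and $\Sigma_2$, and maximizes the minimum power over $\|\mu\|^2\ge r$. Can a test that knows neither the covariances nor the distributions do equally well, at sample sizes that do not depend on $p$? At such sample sizes, most eigenvalues and eigenvectors of $\Omega$ cannot be estimated at all.

The contributions of this article are the following.

1. Under bounded kurtosis the answer is yes, with the exact constant, for any fixed target power and at all levels with $\log(1/\alpha)=o\{\min(n_1,n_2)\}$ (Theorem 1). There is no condition on $p$, on the spectra or on $n_1/n_2$.
2. As $\alpha\to0$, the oracle's detection boundary is asymptotically the centered quantile of the mixture studied by ZGZC (Theorem 2).
3. For normal data, a fixed level $\alpha\le0.3$ and $p\to\infty$, the $L^2$-norm based test matches the oracle at all radii exactly when its null distribution is asymptotically normal (Theorem 3). Otherwise a feasible test improves on it at some radius.
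4. Theorem 1 fails at smaller levels, and it fails for every separation $\mu^\top f(\Sigma)\mu$ with $f$ nonconstant (Theorem 6).

The closest earlier results are of three kinds. First, for Gaussian noise of known covariance, Baraud (2002) and Laurent, Loubes, and Marteau (2012) found separation rates, and Kim (2026) studied how such rates depend on the two error probabilities. Exact constants in sequence models are classical when the optimal statistic is asymptotically normal (Ermakov 1991; Ingster and Suslina 2003), including results at small levels (Ermakov 2008).

Second, for arbitrary unknown covariances, Wang and Xu (2022) gave an asymptotically correct calibration of the Chen–Qin statistic. Blanchard and Fermanian (2023) obtained dimension-free separation bounds for normal or bounded data. For normal data and fixed error probabilities, their bounds are optimal up to a constant factor.

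Third, sharp power results with unknown covariance have required structure. Li et al. (2020) optimized over ridge tests with $p$ proportional to the sample size. Wang (2027) attained the known-covariance maximin power for normal data with a bounded background spectrum and few dominant directions, against shifts orthogonal to those directions. That is a different alternative from ours. To our knowledge, the exact constant has not been attained before for unrestricted unknown covariances, even with normal data.

Section 2 states the results and describes the tests. Section 3 contains concluding remarks, and the Appendix contains the proofs.

## 2. Main Results

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Omega$, with orthonormal eigenvectors $u_1,\dots,u_p$. Write $n_0=\min(n_1,n_2)$, $k=\log(1/\alpha)$ and $\|v\|_A^2=v^\top Av$. Let $\Phi$ be the standard normal distribution function and $z_\alpha$ its upper $\alpha$-quantile. A test is a measurable function of the data with values in $[0,1]$, giving the probability of rejection. We make one assumption.

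**Assumption 1.** We have $\Omega\ne0$, and for a given constant $\kappa\ge3$,
$$\mathrm E\{v^\top(y_{i1}-\mu_i)\}^4\le\kappa\,(v^\top\Sigma_iv)^2\qquad\text{for all }v\in\mathbb R^p,\ i=1,2.$$

The factor model in Assumptions 1 and 2 of ZGZC satisfies this inequality with $\kappa=3+\max(\Delta,0)$, where $3+\Delta$ is the fourth moment of the factors. Here the two populations may differ in shape and covariance, and the covariances may be singular. Some restriction on the tails is unavoidable even for $p=1$ (Bahadur and Savage 1956).

To define the benchmark, let $Y\sim N(\mu,\Omega)$ with $\Omega$ known, and put

$$B_\Omega(\alpha,r)=\sup_{\phi:\,\mathrm E_0\phi(Y)\le\alpha}\ \inf_{\|\mu\|^2\ge r}\mathrm E_\mu\phi(Y),\qquad r_\Omega(\alpha,\beta)=\inf\{r\ge0:B_\Omega(\alpha,r)\ge1-\beta\}.\tag{2}$$

No level $\alpha$ test based on the full normal samples has minimum power above $B_\Omega(\alpha,r)$. Indeed, consider the submodel $\mu_2=-n_2^{-1}\Sigma_2\Omega^+\mu$, where $\Omega^+$ is the Moore–Penrose inverse. There $\bar y_2+n_2^{-1}\Sigma_2\Omega^+Y$ is centered and independent of $Y$, so $Y$ is sufficient.

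**Theorem 1.** *Fix $\kappa\ge3$ and $\beta,\varepsilon\in(0,1)$. There is a constant $C=C(\kappa,\beta,\varepsilon)$ with the following property. For every $p$, every $\alpha\in(0,1/2]$ and all $n_1,n_2\ge C\log(1/\alpha)$, there is one test $\phi$ such that, for all pairs of populations satisfying Assumption 1,*

$$\mathrm E\phi\le\alpha\ \text{ if }\mu=0,\qquad\quad \mathrm E\phi\ge1-\beta-\varepsilon\ \text{ if }\|\mu\|^2\ge(1+\varepsilon)\,r_\Omega(\alpha,\beta).$$

The test does not depend on $\Omega$, but it is compared with the oracle at the true $\Omega$. The next two subsections describe the benchmark, and Section 2.3 constructs the test.

### 2.1. The Detection Boundary at Small Levels

Let $T=\|Y\|^2-\operatorname{tr}\Omega$. For normal data its null distribution is that of $\sum_l\lambda_l(A_l-1)$, where the $A_l$ are independent $\chi^2_1$ variables. Let $q_\Omega(\alpha)$ be the upper $\alpha$-quantile of this distribution. When $\Sigma_1=\Sigma_2$, it is the mixture $T_{p,0}$ of ZGZC, centered and multiplied by $1/n_1+1/n_2$.

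**Theorem 2.** *For each $\beta\in(0,1)$ there is $C_\beta$ such that, for all $p$, all $\Omega\ne0$ and all $k\ge C_\beta$,*
$$\left|\frac{r_\Omega(\alpha,\beta)}{q_\Omega(\alpha)}-1\right|\le\frac{C_\beta}{\sqrt k}.$$
*For normal data, the test that rejects when $T>q_\Omega(\alpha)$ has power at least $1-\beta$ whenever $\|\mu\|^2\ge(1+C_\beta k^{-1/2})\,q_\Omega(\alpha)$.*

Thus the mixture used to calibrate one statistic determines, at small levels, the distance that any test can detect in the worst direction.

### 2.2. Optimality of the $L^2$-Norm Based Test at a Fixed Level

For normal data, let $B^L_\Omega(\alpha,r)=\inf_{\|\mu\|^2\ge r}\Pr_\mu\{T>q_\Omega(\alpha)\}$. This is the minimum power of the $L^2$-norm based test with its exact critical value. Let $d^*=\operatorname{tr}^3(\Omega^2)/\operatorname{tr}^2(\Omega^3)$. By Theorem 4 of ZGZC, the null distribution of $T$ is asymptotically normal if and only if $d^*\to\infty$.

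**Theorem 3.** *Fix $\alpha\in(0,0.3]$, and take any sequence of nonzero matrices $\Omega$ with $p\to\infty$. Then*
$$\sup_{r\ge0}\{B_\Omega(\alpha,r)-B^L_\Omega(\alpha,r)\}\to0\quad\text{if and only if}\quad d^*\to\infty.$$

**Example 1.** Let $\Sigma_1=\Sigma_2$ have unit variances and a fixed common correlation in $(0,1)$, as in Simulation 1 of ZGZC. Take $\alpha=0.05$ and $r=2\lambda_1$, and let $p\to\infty$. The proof of Theorem 3 gives
$$\limsup B^L_\Omega\le\Pr(\chi_1^2>z_{0.025}^2-2)\approx0.175,$$
$$\liminf B_\Omega\ge\Pr\{|N(\sqrt2,1)|>z_{0.025}\}\approx0.293.$$
By Theorem 4 below, a test that does not know the covariance has minimum power above $0.29$ for all large $n_0$ and $p$.

### 2.3. Construction of the Tests

We use one test for levels bounded away from zero and another for small levels. Both start from the same reduction. Fix positive integers $m$ and $J$, and put
$$\omega=(n_0/k)^{1/3},\qquad b=\lceil k\omega\rceil,\qquad N=m\lceil k\omega^2\rceil,\qquad N'=N+2(J+2)b.$$
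If $N'>n_0$, both tests accept. Otherwise, take $N'$ disjoint batches of $a_i=\lfloor n_i/N'\rfloor$ observations from sample $i$. Subtract the batch means of the second sample from those of the first. This gives $N'$ iid vectors with mean $\mu$ and covariance $N\Psi$, where $\Psi=(\Sigma_1/a_1+\Sigma_2/a_2)/N$. As $\omega\to\infty$ with $m$ and $J$ fixed and $\alpha\le1/2$,

$$b/k\to\infty,\qquad N/k\to\infty,\qquad \Omega\preceq\Psi\preceq\{1+o(1)\}\Omega.\tag{3}$$

The first $N$ vectors $x_1,\dots,x_N$ form the main sample. The others form $J+2$ pilot samples of size $2b$. Arrange the $l$th pilot sample in $b$ pairs $(x,x')$, and let $S_l$ be the average of $zz^\top$ over the vectors $z=(x-x')/\sqrt{2N}$. Then
$$\Pi_0=I_p,\qquad \Pi_j=S_jS_{j-1}\cdots S_1$$
are unbiased for the powers $\Psi^j$. Kong and Valiant (2017, 2018) used products of this kind to estimate spectral moments and quadratic functionals.

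**Levels bounded away from zero.** Take $m=1$ and $\hat F=(\operatorname{tr}\Pi_2)^{1/2}$. We accept if $\hat F=0$. Otherwise we compute
$$\hat W_j=\frac1{N^2\hat F^{j+1}}\sum_{i\ne i'}x_i^\top\Pi_jx_{i'}\quad(0\le j\le J),\qquad \hat\tau_j=\frac{\operatorname{tr}\Pi_{j+2}}{\hat F^{j+2}}\quad(1\le j\le J).$$
Here $\hat W_0$ is a statistic of Chen–Qin type. The other $\hat W_j$ record how the mean difference is spread over the spectrum.

**Theorem 4.** *Fix $\kappa\ge3$, $\beta,\varepsilon\in(0,1)$ and $\alpha_0\in(0,1/2]$. There are $J$, $C$ and a continuous $h:\mathbb R^{2J+2}\to[0,1]$, depending only on these four numbers, with the following property. If $\alpha\in[\alpha_0,1/2]$, $n_0\ge C$ and Assumption 1 holds, then the test*
$$\phi=h(\hat W_0,\dots,\hat W_J,\hat\tau_1,\dots,\hat\tau_J,\alpha)$$
*has size at most $\alpha$. It has power at least $1-\beta-\varepsilon$ whenever $\|\mu\|^2\ge r_\Omega(\alpha,\beta)$.*

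**Small levels.** With only four moments, the far tail of $T$ need not resemble that of the mixture, so we use a different statistic. Divide the main sample into consecutive stages $0,\dots,m-1$, each of size $N/m$. Let $Y_j=N^{-1}\sum_{i\le jN/m}x_i$, which uses only the stages before stage $j$, and put
$$\mathcal K_j=\operatorname{span}\{Y_j,\Pi_1Y_j,\dots,\Pi_JY_j\}.$$

Let $\hat M_1$ and $\hat M_2$ be the averages of $xx^\top/N$ over pilot samples $J+1$ and $J+2$. Choose, measurably, a basis of $\mathcal K_j$ that is orthogonal for the form $\hat M_1$. Discard its vectors of $\hat M_1$-length zero and scale the others to length one. Let $\Lambda_j$ be the set of their linear combinations with integer coefficients in $[-k,k]$, so that $1\le|\Lambda_j|\le(2k+1)^{J+1}$.

Put
$$\psi(u)=\log(1+u+u^2/3),\qquad \zeta=\big[\kappa\{k+\log(2m)+(J+1)\log(2k+1)\}/b\big]^{1/2},$$
$$E_j=\frac1{|\Lambda_j|}\sum_{\theta\in\Lambda_j}\exp\Big\{\sum_{i\in\text{stage }j}\psi(\theta^\top x_i/N)-\frac{\theta^\top\hat M_2\theta}{3m(1-\zeta)}\Big\}.\tag{4}$$
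The test rejects when $\zeta<1$ and $E_0E_1\cdots E_{m-1}\ge2/\alpha$.

**Theorem 5.** *Suppose that Assumption 1 holds.*

*(a) This test has size at most $\alpha$ for all $m$, $J$, $n_1$ and $n_2$.*

*(b) For each $\varepsilon\in(0,1)$ there are $m$ and $J$, depending only on $\varepsilon$, and $C=C(\kappa,\varepsilon)$, such that the power is at least $1-\varepsilon$ whenever*
$$k\ge C,\qquad n_0\ge Ck,\qquad \|\mu\|^2\ge(1+\varepsilon)\,q_\Omega(\alpha).$$

**Remark 1.** Projecting new observations on directions learned from earlier ones is the idea of the martingale tests of Shekhar and Ramdas (2024) and Chatterjee and Ramdas (2025). Logarithmic truncation is due to Catoni (2012), and the inequality that we use for $\psi$ appears in Delyon (2009). The exact constant comes from the spaces $\mathcal K_j$. They nearly contain the directions in the sequential form of the Gaussian likelihood ratio (Kailath 1969) for the prior used to prove Theorem 2.

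### 2.4. Limits of Adaptation

Let $\Sigma_1=\Sigma_2=\Sigma$ be positive definite. One could measure separation by $\mu^\top f(\Sigma)\mu$ for a function $f:(0,\infty)\to(0,\infty)$. For instance, $f(\lambda)=1/\lambda$ gives the Mahalanobis distance. The transformation $Y\mapsto f(\Sigma)^{1/2}Y$ shows that the oracle radius is then $r_{f(\Sigma)\Omega}(\alpha,\beta)$.

**Theorem 6.** *Fix $\beta\in(0,1)$ and let $n_1=n_2=n_0$. Consider tests that have level $\alpha$ for all normal populations with a common positive definite covariance.*

*(a) For each $c>0$ there is $\varepsilon>0$ with the following property. If $p=1$, $\alpha=e^{-cn_0}$ and $n_0\to\infty$, there is a normal alternative, eventually satisfying $\mu^2\ge(1+\varepsilon)r_\Omega(\alpha,\beta)$, at which the power of any such tests tends to zero.*

*(b) Fix $\alpha\in(0,1-\beta)$ and a nonconstant $f$. There is $\varepsilon>0$ such that, for every $n_0$ and all sufficiently large $p$, each such test has power below $1-\beta-\varepsilon$ at some normal alternative with*
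$$\mu^\top f(\Sigma)\mu\ge(1+\varepsilon)\,r_{f(\Sigma)\Omega}(\alpha,\beta).$$

Within this family of distances, therefore, only multiples of the Euclidean distance allow the oracle to be matched uniformly in the dimension.

## 3. Concluding Remarks

ZGZC used the normal model as a reference for the null distribution of one statistic. We have shown that, under bounded kurtosis, it also gives the best attainable Euclidean separation for every covariance matrix, at sample sizes of order $\log(1/\alpha)$.

These are results about what is attainable. The function $h$ in Theorem 4 comes from a minimax and compactness argument, which gives neither a formula for $h$ nor a bound on $C$. The test in Theorem 5 is explicit, but it needs a bound on the kurtosis, and we have not studied its numerical performance. Computing a good $h$ is the natural next step toward practical use.

## Appendix. Technical Proofs

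**Proof of Theorem 1.** By Theorem 2, and Theorem 5 with $\varepsilon/2$ in place of $\varepsilon$, there is $k_0\ge\log2$ such that the assertion holds for $k\ge k_0$. For $\log 2\le k\le k_0$, apply Theorem 4 with $\alpha_0=e^{-k_0}$. ∎

**Proof of Theorem 2.** For $0\le t<1/(2\lambda_1)$, the null cumulant generating function of $T$ is
$$K(t)=\sum_l\{-\tfrac12\log(1-2t\lambda_l)-t\lambda_l\}=\sum_{j\ge2}\frac{(2t)^j\operatorname{tr}\Omega^j}{2j}.$$
Let $I(r)=\sup_t\{tr-K(t)\}$. This function is convex and increasing, with $I(0)=0$. For $r>0$ the supremum is attained at the point $t=t_r$ where $K'(t)=r$. The series shows that $tK'(t)\ge2K(t)$. Hence
$$t_r^2\operatorname{tr}\Omega^2\le K(t_r)\le I(r)\le t_rr\le2I(r).\tag{A.1}$$
Define $r_k$ by $I(r_k)=k$, and write $q=q_\Omega(\alpha)$. Chernoff's bound gives $q\le r_k$.

*Upper bound.* By (A.1), $\operatorname{tr}\Omega^2\le r_k^2/k$ and $\lambda_1\le r_k/(2k)$. When $\|\mu\|^2=s$, the statistic $T$ has mean $s$ and variance at most $2\operatorname{tr}\Omega^2+4\lambda_1s$. If $s\ge q+yr_k/\sqrt k$ with $y>0$, Chebyshev's inequality gives
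$$\Pr\nolimits_\mu(T\le q)\le4/y^2+2/(y\sqrt k).\tag{A.2}$$

*Lower bound.* Take $r$ with $I=I(r)\ge1$, let $t=t_r$, and use the prior
$$\mu\sim N\{0,\ 2t\Omega^2(I_p-2t\Omega)^{-1}\}.\tag{A.3}$$
The marginal law of $Y$ then has likelihood ratio $\exp\{tT-K(t)\}$ with respect to $N(0,\Omega)$. The variable $\|\mu\|^2$ is a $\chi^2$-type mixture with mean $K'(t)=r$ and standard deviation at most $\sqrt2\,r$.

Its standardized version $X$ satisfies $\mathrm EX^4\le15$, so $\mathrm EX_+=\mathrm EX_-\ge1/8$. By the Cauchy–Schwarz and Chebyshev inequalities, each of $[-32,0]$ and $[1/16,32]$ has probability at least $2^{-9}$. Sums of independent gamma variables are self-decomposable, and self-decomposable laws are unimodal (Yamazato 1978). Thus the density of $X$ is at least $2^{-14}$ on $(0,1/16)$. By (A.1), the shell $r\le\|\mu\|^2\le r+1/t$ has prior probability at least $c/I$, for an absolute constant $c>0$.

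For $\mu$ in this shell, $tT$ has mean at most $tr+1$ and variance at most $6I+2\le8I$. If a level $\alpha$ test $\phi$ has minimum power $v$ on $\|\mu\|^2\ge r$, then for every $x>0$,
$$\frac cI\Big(v-\frac{8I}{x^2}\Big)\le\mathrm E_0\big[\phi\,e^{tT-K(t)}1\{tT\le tr+1+x\}\big]\le e^{I+1+x-k}.$$
Choose $x=4\{k/(1-\beta)\}^{1/2}$ and $I(r)=k-2x$. For large $k$ this gives $B_\Omega(\alpha,r)<1-\beta$. Convexity of $I$ gives $r\ge(1-2x/k)r_k$.

Combining this with (A.2), for a suitable $y=y(\beta)$ we obtain
$$(1-2x/k)\,r_k\le r_\Omega(\alpha,\beta)\le q+yr_k/\sqrt k\le(1+y/\sqrt k)\,r_k.\tag{A.4}$$
Both $q$ and $r_\Omega(\alpha,\beta)$ are therefore $r_k\{1+O(k^{-1/2})\}$, uniformly in $\Omega$. Together with (A.2), this proves the theorem. ∎

Theorems 3 and 4 rest on a compact family of limit experiments. Its parametrization by discrete eigenvalues and a Gaussian remainder is familiar from Olshanski and Vershik (1996) and, for null distributions, from Wang and Xu (2022).

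Let $\mathcal G$ be the set of probability measures on $[0,1]$ of the form
$$G=\sigma^2\delta_0+\sum_l\rho_l^2\delta_{\rho_l},\qquad\rho_1\ge\rho_2\ge\dots\ge0,\qquad\sigma^2=1-\sum_l\rho_l^2\ge0.$$
Let $\mathcal H(G)$ be the set of finite measures on $\{0,\rho_1,\rho_2,\dots\}$, and write $|H|$ for total mass. After scaling the data so that $\operatorname{tr}\Omega^2=1$, put
$$G_\Omega=\sum_l\lambda_l^2\delta_{\lambda_l},\qquad H_{\Omega,\mu}=\sum_l(u_l^\top\mu)^2\delta_{\lambda_l}.$$

Since $\rho_l\le l^{-1/2}$, coordinatewise convergence of the sequences $(\rho_l)$ is uniform and implies weak convergence of $G$. These sequences form a compact set, and $G$ determines the sequence. We obtain the following facts.

- The set $\mathcal G$ is compact. Weak convergence in it is equivalent to convergence of all $\rho_l$, and to convergence of all moments $\tau_j(G)=\int\lambda^j\,dG$.
- The measures $G_\Omega$ are dense in $\mathcal G$: truncate $(\rho_l)$ and append many small equal eigenvalues.
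- If $G_n\to G$ and $H_n\in\mathcal H(G_n)$ have bounded mass, then a subsequence of $H_n$ converges to a member of $\mathcal H(G)$.

Group the indices with $\rho_l>0$ into blocks of equal values. Given $H\in\mathcal H(G)$, draw a vector $\gamma$ with independent blocks. The block with value $\rho$ is uniform on the sphere of squared radius $H(\{\rho\})$. With independent standard normal variables $\xi_l$, define
$$Z_l=\gamma_l+\sqrt{\rho_l}\,\xi_l,\qquad R=H(\{0\})+\sqrt2\,\sigma\xi_0,$$
and, for bounded $f$,
$$W(f)=f(0)R+\sum_{l:\rho_l>0}f(\rho_l)(Z_l^2-\rho_l).$$
The series converges in mean square, and
$$\mathrm EW(f)=\int f\,dH,\qquad\operatorname{var}W(f)=2\int f^2\,dG+4\int\lambda f^2\,dH,\tag{A.5}$$
$$\mathrm Ee^{iW(f)}=\exp\Big\{\int\frac{-\frac12\log(1-2i\lambda f)-i\lambda f}{\lambda^2}\,dG+\int\frac{if}{1-2i\lambda f}\,dH\Big\}.\tag{A.6}$$
The first integrand in (A.6) is read as $-f(0)^2$ at $\lambda=0$.

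Both integrands are continuous when $f$ is. Hence the joint law of finitely many $W(f)$ with continuous $f$ is weakly continuous in $(G,H)$. At $(G_\Omega,H_{\Omega,\mu})$ it is the joint law of the forms $Y^\top f(\Omega)Y-\operatorname{tr}\{\Omega f(\Omega)\}$ with $Y\sim N(\mu,\Omega)$.

Write $W_j=W(\lambda^j)$. A *continuous test* means a continuous $[0,1]$-valued function of finitely many $W_j$.

**Lemma 1.** *Suppose that $\operatorname{tr}\Omega_n^2=1$, $G_{\Omega_n}\to G$, $\alpha_n\to\alpha\in(0,1)$, $r_n\to r<\infty$, and $\liminf B_{\Omega_n}(\alpha_n,r_n)\ge v$. For every $C\ge r$ and $\delta>0$, there is a continuous test $h$ such that $\mathrm E_{G,0}h\le\alpha$ and*
$$\mathrm E_{G,H}h\ge v-\delta\qquad\text{for all }H\in\mathcal H(G)\text{ with }r\le|H|\le C.$$

*Proof. Step 1: reduction to a prior.* We use the minimax theorem of Fan (1953). It allows minimum and supremum to be exchanged for a bi-affine function on a product of convex sets, when the minimizing variable ranges over a compact set and the function is continuous in that variable.

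The alternatives $H$ in the lemma form a compact set, so the priors $\pi$ on them do too. The average power $\mathrm E_\pi h$ is continuous in $\pi$. It therefore suffices to find, for each $\pi$ and each $\delta>0$, a continuous test of size at most $\alpha$ with $\mathrm E_\pi h\ge v-\delta$.

*Step 2: reduction to finitely many coordinates.* It is enough to find, for each $\delta>0$, a measurable test $\chi(Z_1,\dots,Z_L,R)$ with size at most $\alpha+\delta$ and $\mathrm E_\pi\chi\ge v-\delta$.

To see this, enlarge $L$ to the end of a block and average $\chi$ over orthogonal transformations within blocks. This changes neither expectation. The averaged test is a function of finitely many variables $W(1_{\{x\}})$. By (A.5), each of these is the limit in probability of $W(f_j)$, where $f_j(\lambda)=\{1-(\lambda-x)^2\}^j$, both under the null and under $\pi$.

Approximate the averaged test by a continuous function in $L^1$ of the sum of the two laws. Substitute $W(f_j)$ for large $j$, and multiply by $\alpha/(\alpha+2\delta)$. This gives a continuous test of size at most $\alpha$ and average power at least $v-2\delta-2\delta/\alpha$.

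We now construct $\chi$. Let $\phi_n$ be oracle tests of size at most $\alpha_n$ and minimum power at least $v-o(1)$. Work in the eigenbasis of $\Omega_n$, with eigenvalues $\lambda_{n,l}$. Fix $\eta>0$, and fix $L$ with $\rho_L>0$, or $L=0$ if $\rho_1=0$. The remainder $e_L=\sum_{l>L}\gamma_l^2$ can be made arbitrarily small in $\pi$-mean by the choice of $L$. For $l\le L$, identify $Z_l$ with $(\rho_l/\lambda_{n,l})^{1/2}Y_l$.

*Step 3: the case $\sigma=0$.* Here $L\ge1$. Put
$$\chi_n=\max\big[1\{R>0\},\ \mathrm E_0(\phi_n\mid Z_1,\dots,Z_L)\big].$$
Its size is at most $\alpha_n$, and its power is one if $H(\{0\})>0$.

Otherwise $\|\gamma\|^2\ge r$. Form $\gamma'$ by truncating $\gamma$ at $L$ and increasing $|\gamma_1|$ by $(e_L+\eta)^{1/2}$. Then $\|\gamma'\|^2\ge r+\eta$. The vector $\mu$ with coordinates $(\lambda_{n,l}/\rho_l)^{1/2}\gamma'_l$ for $l\le L$, and zeros elsewhere, satisfies $\|\mu\|^2\ge r_n$ for large $n$. So $\chi_n$ has power at least $v-o(1)$ at $\gamma'$. By the total variation bound for a normal shift, its power at $\gamma$ is smaller by at most $\{(e_L+\eta)/\rho_1\}^{1/2}$.

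*Step 4: the case $\sigma>0$.* Choose $L_n\to\infty$ so slowly that $\sum_{l>L_n}\lambda_{n,l}^2\to\sigma^2$. The eigenvalues in this sum tend to zero uniformly. Hence, under the null,
$$Q_n=\sum_{l>L_n}(Y_l^2-\lambda_{n,l})\ \Rightarrow\ N(0,2\sigma^2).$$
Identify $R$ with the increasing transform of $Q_n$ that has exactly this normal law under the null. Then $R-Q_n\to0$ in null probability. Put $\chi_n=\mathrm E_0(\phi_n\mid Z_1,\dots,Z_L,R)$, which has size at most $\alpha_n$.

Given $H$ and $\gamma$, let $d=H(\{0\})+e_L+\eta$ and $t=d/(2\sigma^2)$. Set $\mu_l=(\lambda_{n,l}/\rho_l)^{1/2}\gamma_l$ for $l\le L$ and $\mu_l=0$ for $L<l\le L_n$. Draw the remaining coordinates from (A.3). Their squared norm tends to $2t\sigma^2=d$ in probability, so $\|\mu\|^2\to|H|+\eta>r$. Thus $\phi_n$ has average power at least $v-o(1)$ under this prior.

The remaining coordinates contribute the likelihood ratio $\exp\{tQ_n-t^2\sigma^2+o(1)\}$. By Scheffé's argument, it differs by $o(1)$ in null $L^1$-norm from $\exp(tR-t^2\sigma^2)$. The latter is the likelihood ratio of $N(d,2\sigma^2)$ to $N(0,2\sigma^2)$. Hence $\chi_n$ has power at least $v-o(1)$ when $(Z,R)$ has mean $(\gamma,d)$. Changing $d$ to $H(\{0\})$ costs at most $(e_L+\eta)/\sigma$.

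In both cases, integrate over $H$ and $\gamma$ and use Fatou's lemma. Choosing $L$ and $\eta$, and then $n$, gives the test required in Step 2. ∎

**Proof of Theorem 3.** Scale so that $\operatorname{tr}\Omega^2=1$. Then $\tau_1(G_\Omega)=(d^*)^{-1/2}$, and $q_\Omega(\alpha)$ is bounded. By (A.5), the power of the $L^2$-norm based test tends to one whenever $\|\mu\|\to\infty$.

*Sufficiency.* If $d^*\to\infty$, then $G_\Omega\to\delta_0$. In this limit $W_0\sim N(|H|,2)$ and all other $W_j$ vanish. If $r_n\to r<\infty$, Lemma 1 and the Neyman–Pearson lemma give
$$\limsup B_\Omega(\alpha,r_n)\le\Phi(r/\sqrt2-z_\alpha).$$
By (A.6), $B^L_\Omega(\alpha,r_n)$ tends to the same value. This proves sufficiency. The argument applies to every fixed $\alpha\in(0,1)$, and for $\alpha+\beta<1$ it also gives
$$r_\Omega(\alpha,\beta)\sim(2\operatorname{tr}\Omega^2)^{1/2}(z_\alpha+z_\beta)\qquad\text{when }d^*\to\infty.\tag{A.7}$$

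*Necessity.* If $d^*\not\to\infty$, pass to a subsequence along which $G_\Omega\to G$ with $\rho_1>0$, and $q_\Omega(\alpha)\to q$. Let $\nu$ be the multiplicity of $\rho_1$. Write
$$W_0=V-\nu\rho_1+W',\qquad V=\sum_{l\le\nu}Z_l^2.$$
The variables $V$ and $W'$ are independent. Write $V_a$ for $V$ when $H(\{\rho_1\})=a$, and put $s=|H|-a$. Let $c$ be the upper $\alpha$-quantile of $V_0$.

Consider the competitor that rejects when $V>c_0$ or $W'>w$. Suppose that $\Pr_0(V\ge c_0\text{ or }W'\ge w)<\alpha$. The oracle can use the same rule with the first $\nu$ eigencoordinates of $Y$. By (A.6), applied with a continuous function separating $\rho_1$ from the rest of the spectrum, this rule eventually has level $\alpha$. By (A.5), (A.6) and the portmanteau theorem, its minimum power is asymptotically at least that of the competitor. It therefore suffices to beat the test $W_0>q$ at one radius in the limit experiment.

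*Case 1: $\nu\rho_1^2=1$.* Then $W'=s$. Letting $c_0\downarrow c$ and $w\downarrow0$ gives $\liminf B_\Omega(\alpha,r)\ge\Pr(V_r>c)$. Since $\lambda_p\le p^{-1/2}\to0$, the shift $\mu=\sqrt r\,u_p$ gives $\limsup B^L_\Omega(\alpha,r)\le\Pr(V_0+r>c)$.

The two probabilities agree at $r=0$. With $x=c/\rho_1$, their derivatives there are the $\chi^2_{\nu+2}$ and $\chi^2_\nu$ densities at $x$, divided by $\rho_1$. The ratio of these derivatives is $x/\nu$. Now $\Pr(\chi^2_\nu>\nu)$ increases with $\nu$ (Chojnacki 2008) and exceeds $0.31$ at $\nu=1$. So $x>\nu$, and the competitor is better for small $r>0$.

*Case 2: $\nu\rho_1^2<1$.* Then $W'$ is nondegenerate under the null. There is $c_2>c$ with
$$\Pr\nolimits_0(W'\le q+\nu\rho_1-c_2)>0.$$
Otherwise $W'\ge q+\nu\rho_1-c$ almost surely, and the test $W_0>q$ would have size greater than $\alpha$.

Fix $c<c_0<c_1<c_2$, and take $w$ large enough to satisfy the size condition. The region $V\le c_2$ contains a ball centered at distance $\sqrt{c_1}$ from the origin in the direction of the mean. So at $H=r\delta_{\rho_1}$ the test $W_0>q$ has Type II error at least
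$$C_1\exp\{(-r+2\sqrt{rc_1})/(2\rho_1)\},$$
where $C_1>0$ does not depend on $r$.

For the competitor, the normal tail bound gives
$$\Pr(V_a\le c_0)\le\exp\{(-a+2\sqrt{ac_0})/(2\rho_1)\}.$$
Also $\log\mathrm Ee^{-uW'}\le u^2-su/(1+2u\rho_{\nu+1})$ for $u>0$. Since $\rho_{\nu+1}<\rho_1$, a large fixed $u$ gives $\Pr(W'\le w)\le C_2e^{-s/(2\rho_1)}$.

Because $\Pr(V_a\le c_0)$ decreases in $a$, we may replace $a$ by $\min(a,r)$. The Type II error over $a+s\ge r$ is then at most
$$C_2\exp\{(-r+2\sqrt{rc_0})/(2\rho_1)\}.$$
As $c_0<c_1$, the competitor is better for large $r$. ∎

We next record two consequences of the moment condition. For $\kappa\ge3$, the inequality in Assumption 1 is preserved by linear combinations of independent centered vectors, as one sees by expanding the fourth power. It therefore holds for $x_i-\mu$, for the pilot vectors $z$, and for sums of these and of independent normal vectors. For any such centered vector $\xi$ and any $A\succeq0$, diagonalizing $A$ and applying Minkowski's inequality gives
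$$\mathrm E(\xi^\top A\xi)^2\le\kappa\,(\mathrm E\,\xi^\top A\xi)^2.\tag{A.8}$$

**Lemma 2.** *For fixed vectors $u,v$ and $1\le j\le J+2$,*
$$\mathrm E\{u^\top(\Pi_j-\Psi^j)v\}^2\le\frac{\kappa j}b\Big(\|\Psi\|_{\rm op}^2+\frac{\kappa\operatorname{tr}\Psi^2}b\Big)^{j-1}\|u\|_\Psi^2\|v\|_\Psi^2.$$

*Proof.* The Cauchy–Schwarz inequality gives $\operatorname{var}(u^\top S_lv)\le(\kappa/b)\|u\|_\Psi^2\|v\|_\Psi^2$. Summing over the columns $u$ of $\Psi^{1/2}$ yields
$$\mathrm E\|S_lv\|_\Psi^2\le(\|\Psi\|_{\rm op}^2+\kappa\operatorname{tr}\Psi^2/b)\,\|v\|_\Psi^2.$$
The terms in
$$\Pi_j-\Psi^j=\sum_{l=1}^j\Psi^{j-l}(S_l-\Psi)\Pi_{l-1}$$
are martingale differences. Apply the first bound to each term conditionally, and then apply the second bound $l-1$ times. ∎

**Lemma 3.** *Let $m=1$, let $J$ be fixed and let $b,N\to\infty$. Scale so that $\operatorname{tr}\Psi^2=1$, and suppose that $G_\Psi\to G$. Then the following hold under Assumption 1.*

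*(a) $\hat F\to1$ and $\hat\tau_j\to\tau_j(G)$ in probability.*

*(b) If $H_{\Psi,\mu}\to H$, then $(\hat W_0,\dots,\hat W_J)$ converges in law to $(W_0,\dots,W_J)$ under $(G,H)$.*

*(c) If $\|\mu\|\to\infty$, then $\hat W_0\to\infty$ in probability.*

*Proof.* (a) For $j\ge1$, $\operatorname{tr}\Pi_{j+1}$ is the average of $z^\top\Pi_jz$ over pilot sample $j+1$. By Lemma 2 and (A.8), replacing $\Pi_j$ by $\Psi^j$ causes mean squared error $O(1/b)$. The resulting average has mean $\operatorname{tr}\Psi^{j+1}$ and variance at most $\kappa/b$.

(b) Put $U(A)=N^{-2}\sum_{i\ne i'}x_i^\top Ax_{i'}$. Splitting it into constant, linear and quadratic parts in the $x_i-\mu$ gives
$$\mathrm EU(A)^2\le2\sum_{u,v}(u^\top Av)^2.$$
Here $u$ and $v$ run over $\mu$ and the columns of $\Psi^{1/2}$. The sum of $\|u\|_\Psi^2$ over these vectors is $\|\mu\|_\Psi^2+1$, which is bounded. So Lemma 2 gives $U(\Pi_j)-U(\Psi^j)\to0$ in mean square.

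Now let $A=f(\Psi)$ for a fixed polynomial $f$. Following Lindeberg, replace the $x_i$ one at a time by normal vectors with the same mean and covariance. The statistic depends on $x_i$ only through the term $2N^{-1}(x_i-\mu)^\top As_i$, where $s_i=N^{-1}\sum_{i'\ne i}x_{i'}$. By (A.8), $\mathrm E\|As_i\|_\Psi^4$ is bounded, so this term has third absolute moment $O(N^{-3/2})$. The replacement preserves its first two conditional moments. Hence, at each fixed argument, the characteristic function of $U(A)$ changes by $O(N^{-1/2})$ in total.

For normal vectors, $U(A)=\bar x^\top A\bar x-N^{-2}\sum_ix_i^\top Ax_i$ with $\bar x\sim N(\mu,\Psi)$. The last sum has mean $\operatorname{tr}(A\Psi)+O(1/N)$ and variance $O(1/N)$. Now use (A.6) and the Cramér–Wold device.

(c) The statistic $U(I_p)$ has mean $(1-1/N)\|\mu\|^2$ and variance at most $2+4\|\mu\|^2$. ∎

**Proof of Theorem 4.** On the compact set $\mathcal X=\mathcal G\times[\alpha_0,1/2]$, define
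$$r(G,\alpha)=\inf\ \liminf_n\ r_{\Omega_n}(\alpha_n,\beta).$$
The infimum is over sequences with $\operatorname{tr}\Omega_n^2=1$ and $(G_{\Omega_n},\alpha_n)\to(G,\alpha)$. A diagonal argument shows that it is attained and that $r(\cdot,\cdot)$ is lower semicontinuous.

Let $h_\infty$ be a continuous test that equals zero for $W_0\le C_0/4$ and one for $W_0\ge C_0/2$. By (A.5), we can choose $C_0$ so that, for every $G$, its size is below $\varepsilon\alpha_0/4$ and its power exceeds $1-\varepsilon/2$ on $|H|\ge C_0$.

Fix $(G,\alpha)\in\mathcal X$. If $r(G,\alpha)\le C_0$, apply Lemma 1 along a sequence attaining the infimum, with $r_n=r_{\Omega_n}(\alpha_n,\beta)+1/n$, $v=1-\beta$, $C=C_0$ and $\delta=\varepsilon/8$. Call the resulting test $h'$. If $r(G,\alpha)>C_0$, take $h'=0$. Then $h^*=\max\{(1-\varepsilon/4)h',h_\infty\}$ satisfies
$$\mathrm E_{G,0}h^*<\alpha,\qquad\mathrm E_{G,H}h^*>1-\beta-\varepsilon/2\quad\text{for }H\in\mathcal H(G),\ |H|\ge r(G,\alpha).\tag{A.9}$$

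The same test $h^*$ satisfies (A.9) throughout a neighborhood of $(G,\alpha)$. For the size, this follows from continuity. For the power, any violations approaching $(G,\alpha)$ would have $|H|\le C_0$. They would have a subsequential limit in $\mathcal H(G)$, with mass at least $r(G,\alpha)$ by lower semicontinuity. This would contradict (A.9).

Shrink each neighborhood so that it is defined by open conditions on $\alpha$ and finitely many moments of $G$. Take a finite subcover, with tests $h_i^*$. Choose $J$ large enough to include all the moments and all the $W_j$ involved. Let $w_i(\tau_1,\dots,\tau_J,\alpha)$ be a subordinate continuous partition of unity, whose sum is at most one everywhere and equals one on the image of $\mathcal X$. The function
$$h=\max\Big(h_\infty,\ \sum_iw_ih_i^*\Big),$$
evaluated at $\tau_j=\tau_j(G)$, satisfies (A.9) at every point of $\mathcal X$.

Suppose that the theorem fails for this $h$ along a sequence with $n_0\to\infty$. Scale so that $\operatorname{tr}\Psi^2=1$. Pass to a subsequence along which $(G_\Psi,\alpha)$ converges, and either $H_{\Psi,\mu}\to H$ or $\|\mu\|\to\infty$. By (3), $\operatorname{tr}\Omega^2\to1$ and $G_\Omega$ has the same limit as $G_\Psi$. Hence alternatives with $\|\mu\|^2\ge r_\Omega(\alpha,\beta)$ have limiting mass at least $r(G,\alpha)$.

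By Lemma 3 and (A.9), the limiting size is strictly below the limiting level, and the limiting power exceeds $1-\beta-\varepsilon/2$. This is a contradiction. ∎

**Proof of Theorem 5.** (a) Let $\mu=0$. For fixed $\theta$,
$$\mathrm E\exp\sum_{i\in\text{stage }j}\psi(\theta^\top x_i/N)=\Big(1+\frac{\|\theta\|_\Psi^2}{3N}\Big)^{N/m}\le\exp\frac{\|\theta\|_\Psi^2}{3m}.$$
Define $\tilde E_j$ by (4) with $\Psi$ in place of $\hat M_2/(1-\zeta)$. The set $\Lambda_j$ depends only on the earlier stages and the first $J+1$ pilot samples. Hence $\mathrm E\prod_j\tilde E_j\le1$, and $\prod_j\tilde E_j\ge2/\alpha$ has probability at most $\alpha/2$.

A nonnegative variable $X$ with $\mathrm EX=1$ and $\mathrm EX^2\le\kappa$ satisfies $\mathrm Ee^{-sX}\le e^{-s+\kappa s^2/2}$ for $s\ge0$. So, for fixed $\theta$,
$$\Pr\{\theta^\top\hat M_2\theta<(1-\zeta)\|\theta\|_\Psi^2\}\le e^{-b\zeta^2/\kappa}.$$
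The sets $\Lambda_j$ are independent of $\hat M_2$. By a union bound and the definition of $\zeta$, we have $E_j\le\tilde E_j$ for all $j$ outside an event of probability at most $\alpha/2$. This proves (a).

(b) We choose $m$ and $J$ in Step 1. It suffices to show that the power tends to one along every sequence with $k\to\infty$, $n_0/k\to\infty$ and $\|\mu\|^2\ge(1+\varepsilon)q_\Omega(\alpha)$.

In this proof $\lambda_l$, $u_l$, $K$ and $I$ refer to $\Psi$. The radius $r_k=\inf_{t>0}\{k+K(t)\}/t$ is increasing in the eigenvalues and homogeneous of degree one in them. So (3), (A.4) and convexity give $I(\|\mu\|^2)\ge(1+\varepsilon/2)k$ eventually.

Take $r\le\|\mu\|^2$ with $I(r)=(1+\varepsilon/2)k$. Put $\eta=\varepsilon/8$, $t=(1-\eta)t_r$ and $D=t\|\mu\|^2$. By concavity of $tr-K(t)$ in $t$, and by (A.1),
$$tr-K(t)\ge(1+\varepsilon/4)k,\qquad2t\lambda_1\le1-\eta,\qquad t^2\operatorname{tr}\Psi^2\le tr\le\min(3k,D).\tag{A.10}$$
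In particular $D\to\infty$. Define the gain of a direction $\theta$ by
$$g(\theta)=\theta^\top\mu-\tfrac12\|\theta\|_\Psi^2.$$

*Step 1: ideal directions.* For $s\in[0,1]$ and $z\in[0,1-\eta]$, let
$$a_J(s,z)=\sum_{l=0}^J\{(1-s)z\}^l,\qquad a_\infty(s,z)=\frac1{1-(1-s)z}.$$
For $s=j/m$, put $A=2t\,a_J(s,2t\Psi)$ and $\theta_j^\circ=AY_j$. Since $Y_j$ has mean $s\mu$ and covariance $s\Psi$,
$$\mathrm Eg(\theta_j^\circ)=\sum_lt(u_l^\top\mu)^2(2sa_J-s^2z_la_J^2)-\sum_l2t^2\lambda_l^2\,s\,a_J^2,\tag{A.11}$$
where $z_l=2t\lambda_l$ and $a_J=a_J(s,z_l)$.

For $a_\infty$ we have the identities
$$2sa_\infty-s^2za_\infty^2=\frac{\partial}{\partial s}(s^2a_\infty),\qquad z^2\int_0^1sa_\infty^2\,ds=-\log(1-z)-z.$$
So, with $a_\infty$ in place of $a_J$, the integral of the right side of (A.11) over $s\in[0,1]$ is exactly $D-K(t)$.

The weights $t(u_l^\top\mu)^2$ sum to $D$, and the weights $t^2\lambda_l^2$ sum to at most $D$. Also $a_J\to a_\infty$ uniformly, and $a_\infty$ is smooth on its compact domain. We can therefore choose $m$ and $J$, depending only on $\varepsilon$, so that
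$$\frac1m\sum_{j=0}^{m-1}\mathrm Eg(\theta_j^\circ)\ge D-K(t)-\frac{\varepsilon D}{24}.\tag{A.12}$$

*Step 2: concentration.* Write $Y_j=s\mu+e$, and note that $\|A\|_{\rm op}\le2t/\eta$ and $\|\Psi A\|_{\rm op}\le1/\eta$. The part of $g(\theta_j^\circ)$ that is linear in $e$ has variance $O(D)$. For the quadratic part, separating diagonal and off-diagonal terms and using (A.8) gives
$$\operatorname{var}\|Ae\|_\Psi^2\le\frac\kappa N\operatorname{tr}^2\{(A\Psi)^2\}+2\operatorname{tr}\{(A\Psi)^4\}=O(D^2/N+D).$$
Hence $g(\theta_j^\circ)=\mathrm Eg(\theta_j^\circ)+o_P(D)$. The same bounds show that $\|\theta_j^\circ\|_\Psi^2$ and $\mu^\top\theta_j^\circ$ are $O_P(D)$.

*Step 3: estimated directions.* Replace each power $\Psi^l$ in $\theta_j^\circ$ by $\Pi_l$. This gives a vector $\theta_j\in\mathcal K_j$. By (3) and (A.10), $t^2(\lambda_1^2+\kappa\operatorname{tr}\Psi^2/b)$ is bounded, and $t^2\mathrm E\|Y_j\|_\Psi^2\le2D$. Lemma 2 therefore gives, uniformly in $u$,
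$$\mathrm E\{u^\top(\theta_j-\theta_j^\circ)\}^2\le O(D/b)\,t^2\|u\|_\Psi^2.$$
Taking $u=\mu$ shows that $\mu^\top(\theta_j-\theta_j^\circ)=o_P(D)$. Summing over the columns of $\Psi^{1/2}$ gives
$$\mathrm E\|\theta_j-\theta_j^\circ\|_\Psi^2=O(Dk/b)=o(D).$$
It follows that $g(\theta_j)=g(\theta_j^\circ)+o_P(D)$.

Let $c=r/\|\mu\|^2\le1$, so that $cD=tr\le3k$. Concavity gives $g(c\theta_j)\ge cg(\theta_j)$. By (A.10) and (A.12),
$$\frac1m\sum_jg(c\theta_j)\ge(1+\varepsilon/8)k-o_P(k).\tag{A.13}$$
Moreover, $\|c\theta_j\|_\Psi^2=O_P(k)$ and $c\theta_j^\top\mu=O_P(k)$.

*Step 4: rounding.* Let $M=\Psi+\mu\mu^\top/N$, the mean of $\hat M_1$ and $\hat M_2$. Since $k/N\to0$, we have $\|c\theta_j\|_M^2=\|c\theta_j\|_\Psi^2+o_P(k)$.

For every $v$ we have $\mathrm E(v^\top x)^4\le8\kappa\{\mathrm E(v^\top x)^2\}^2$. Condition on $\mathcal K_j$, which has dimension at most $J+1$. Its $M$-null vectors are almost surely $\hat M_1$-null. Applying Chebyshev's inequality to the entries of $\hat M_1$ in an $M$-orthonormal basis of a complement gives
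$$M/2\preceq\hat M_1\preceq2M\quad\text{on }\mathcal K_j,$$
with probability tending to one.

On this event the discarded basis vectors are $M$-null, and hence orthogonal to $\mu$. The other coordinates of $c\theta_j$ are $O_P(\sqrt k)$. Round each of them to an adjacent integer, in a direction that does not decrease the inner product with $\mu$. With probability tending to one, this produces $\theta_j^*\in\Lambda_j$ with
$$\mu^\top\theta_j^*\ge c\,\mu^\top\theta_j,\qquad\|\theta_j^*-c\theta_j\|_M^2\le2(J+1).$$
In particular, $\|\theta_j^*\|_M^2=\|c\theta_j\|_\Psi^2+o_P(k)$. Set $\theta_j^*=0$ on the exceptional event. The vector $\theta_j^*$ is independent of stage $j$ and of $\hat M_2$.

*Step 5: the statistic.* The function $\psi(u)-u+u^2/6$ vanishes at zero and has derivative $u^3/\{3(3+3u+u^2)\}$. Thus $\psi(u)\ge u-u^2/6$. Also $|\psi(u)|\le2|u|$.

Given $\theta_j^*$, the sum over stage $j$ in (4) at $\theta=\theta_j^*$ therefore has mean at least $(\mu^\top\theta_j^*-\|\theta_j^*\|_M^2/6)/m$. Its variance is at most $4\|\theta_j^*\|_M^2/m=O_P(k)$. Further, $\zeta\to0$ and $\theta_j^{*\top}\hat M_2\theta_j^*=\{1+o_P(1)\}\|\theta_j^*\|_M^2$. Keeping only this term of (4), we get
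$$\log E_j\ge\frac1m\Big(\mu^\top\theta_j^*-\frac12\|\theta_j^*\|_M^2\Big)-\log|\Lambda_j|-o_P(k)\ge\frac{g(c\theta_j)}m-o_P(k).$$
By (A.13), $\sum_j\log E_j\ge k+\log2$ with probability tending to one. ∎

**Proof of Theorem 6.** (a) Take the alternative with populations $N(\pm\mu/2,1)$. Then $\Omega=2/n_0$, and Theorem 2 gives $r_\Omega(\alpha,\beta)\to4c$. Let $\mu^2=4c(1+2\varepsilon)$, with $\varepsilon$ so small that $\log(1+\mu^2/4)<c'<c$ for some $c'$.

Compare this alternative with the null in which both populations are $N(0,1+\mu^2/4)$. Under the alternative, the log-likelihood ratio divided by $n_0$ tends to $\log(1+\mu^2/4)$ in probability. So the power is at most $\alpha e^{c'n_0}+o(1)\to0$.

(b) Choose $a,a'>0$ with $f(a')>f(a)$, and choose $\vartheta$ with $f(a)/f(a')<\vartheta<1$. For a unit vector $u$, let
$$\Sigma=aI_p+(a'-a)uu^\top,\qquad\mu_1=-\mu_2=su/2,\qquad s^2=\vartheta\,\frac{2a}{n_0}\sqrt{2p}\,(z_\alpha+z_\beta).$$
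Fix $n_0$ and let $p\to\infty$. By (A.7),
$$\frac{\mu^\top f(\Sigma)\mu}{r_{f(\Sigma)\Omega}(\alpha,\beta)}\to\frac{\vartheta f(a')}{f(a)}>1.$$

Draw $u$ uniformly from the sphere, and compare the resulting mixture with the null $N(0,aI_p)$. Both laws are orthogonally invariant. We may therefore restrict attention to tests based on the $2n_0\times2n_0$ Gram matrix of the observations.

This matrix has the law of $a\mathcal W+ww^\top$. Here $\mathcal W$ is standard Wishart with $p-1$ degrees of freedom and is independent of $w$. Under the null, $w\sim N(0,aI_{2n_0})$. Under the mixture, $w\sim N(se,a'I_{2n_0})$, where $e$ has entries $\pm1/2$ according to the sample.

As $p\to\infty$, the matrix $\{\mathcal W-(p-1)I_{2n_0}\}/\sqrt p$ converges in total variation to the symmetric Gaussian matrix $Z$ with density proportional to $\exp(-\operatorname{tr}Z^2/4)$ (Bubeck et al. 2016). The matrix $ww^\top/(a\sqrt p)$ tends in probability to zero under the null. Under the mixture it tends to the constant matrix $s^2ee^\top/(a\sqrt p)$.

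The limit problem is thus a normal shift of standardized length
$$\frac{s^2\|e\|^2}{a\sqrt{2p}}=\vartheta(z_\alpha+z_\beta).$$
By the Neyman–Pearson lemma, the average power of every level $\alpha$ test is at most $\Phi\{\vartheta(z_\alpha+z_\beta)-z_\alpha\}+o(1)$. This limit is below $1-\beta$. Neither it nor $\vartheta f(a')/f(a)$ depends on $n_0$, which proves (b). ∎

## References

Bahadur, R. R., and Savage, L. J. (1956), "The Nonexistence of Certain Statistical Procedures in Nonparametric Problems," *The Annals of Mathematical Statistics*, 27, 1115–1122.

Bai, Z., and Saranadasa, H. (1996), "Effect of High Dimension: By an Example of a Two Sample Problem," *Statistica Sinica*, 6, 311–329.

Baraud, Y. (2002), "Non-Asymptotic Minimax Rates of Testing in Signal Detection," *Bernoulli*, 8, 577–606.

Blanchard, G., and Fermanian, J.-B. (2023), "Nonasymptotic One- and Two-Sample Tests in High Dimension With Unknown Covariance Structure," in *Foundations of Modern Statistics*, Springer; arXiv:2109.01730.

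Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Z. (2016), "Testing for High-Dimensional Geometry in Random Graphs," *Random Structures & Algorithms*, 49, 503–532.

Catoni, O. (2012), "Challenging the Empirical Mean and Empirical Variance: A Deviation Study," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 1148–1185.

Chatterjee, A., and Ramdas, A. (2025), "A Martingale Kernel Two-Sample Test," arXiv:2510.11853.

Chen, S. X., and Qin, Y.-L. (2010), "A Two-Sample Test for High-Dimensional Data With Applications to Gene-Set Testing," *The Annals of Statistics*, 38, 808–835.

Chojnacki, W. (2008), "Some Monotonicity and Limit Results for the Regularised Incomplete Gamma Function," *Annales Polonici Mathematici*, 94, 283–291.

Delyon, B. (2009), "Exponential Inequalities for Sums of Weakly Dependent Variables," *Electronic Journal of Probability*, 14, 752–779.

Ermakov, M. S. (1991), "Minimax Detection of a Signal in a Gaussian White Noise," *Theory of Probability and Its Applications*, 35, 667–679.

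Ermakov, M. S. (2008), "Nonparametric Hypothesis Testing With Small Type I or Type II Error Probabilities," *Problems of Information Transmission*, 44, 119–137.

Fan, K. (1953), "Minimax Theorems," *Proceedings of the National Academy of Sciences*, 39, 42–47.

Ingster, Yu. I., and Suslina, I. A. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, New York: Springer.

Kailath, T. (1969), "A General Likelihood-Ratio Formula for Random Signals in Gaussian Noise," *IEEE Transactions on Information Theory*, 15, 350–361.

Kim, I. (2026), "High-Confidence Minimax Testing With Prescribed Errors," arXiv:2606.31593.

Kong, W., and Valiant, G. (2017), "Spectrum Estimation From Samples," *The Annals of Statistics*, 45, 2218–2247.

Kong, W., and Valiant, G. (2018), "Estimating Learnability in the Sublinear Data Regime," *Advances in Neural Information Processing Systems*, 31.

Laurent, B., Loubes, J.-M., and Marteau, C. (2012), "Non Asymptotic Minimax Rates of Testing in Signal Detection With Heterogeneous Variances," *Electronic Journal of Statistics*, 6, 91–122.

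Li, H., Aue, A., Paul, D., Peng, J., and Wang, P. (2020), "An Adaptable Generalization of Hotelling's $T^2$ Test in High Dimension," *The Annals of Statistics*, 48, 1815–1847.

Olshanski, G., and Vershik, A. (1996), "Ergodic Unitarily Invariant Measures on the Space of Infinite Hermitian Matrices," *American Mathematical Society Translations*, Series 2, 175, 137–175.

Shekhar, S., and Ramdas, A. (2024), "Nonparametric Two-Sample Testing by Betting," *IEEE Transactions on Information Theory*, 70, 1178–1203.

Wang, P. (2027), "When Does Covariance Adjustment Cost Power in High-Dimensional Two-Sample Mean Tests?" arXiv:2612.45183.

Wang, R., and Xu, W. (2022), "An Approximate Randomization Test for the High-Dimensional Two-Sample Behrens–Fisher Problem Under Arbitrary Covariances," *Biometrika*, 109, 1117–1132.

Yamazato, M. (1978), "Unimodality of Infinitely Divisible Distribution Functions of Class L," *The Annals of Probability*, 6, 523–531.

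Zhang, J.-T., Guo, J., Zhou, B., and Cheng, M.-Y. (2020), "A Simple Two-Sample Test in High Dimensions Based on $L^2$-Norm," *Journal of the American Statistical Association*, 115, 1011–1027.
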